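# Online Stochastic Generalized Assignment with Demand Learning under Non-Stationary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of learning demands in the online generalized assignment problem when arrivals are not identically distributed. Item types arrive independently from known, time-varying distributions. Each type has an unknown demand distribution on $[0,1]$ whose mean is known only within a factor $\theta>1$, and a demand is seen only after the packing decision. We compare with the expected-instance linear program. We assume that capacities are large and that each type's total expected demand is large relative to the logarithm of the number of types. The cost is governed by the logarithmic mean $L(\theta)=(1-1/\theta)/\ln\theta$. With one bin, the optimal asymptotic competitive ratio is exactly $L(\theta)$ for every $\theta$. With any number of bins and arbitrary rewards, no algorithm beats $L(\theta)$, and an efficient algorithm attains $(1-O(1/(\theta\ln^3\theta)))L(\theta)$ as $\theta\to\infty$. For $\theta$ close to $1$, many bins are strictly harder than one, and we determine the optimal ratio to first order.

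## 1 Introduction

In the online generalized assignment problem (GAP), items arrive one at a time. Each must be rejected or placed in a bin of limited capacity, for a reward that depends on the item and the bin. Alaei et al. [2013] study random demands that are revealed after placement. For independent arrivals with known distributions, they obtain the ratio $1-1/\sqrt k$ when no item takes more than a $1/k$ fraction of a bin.

Li et al. [n.d.] ask what happens when the demand distributions must be learned, given only a lower bound $\underline d$ on their means. They explore first and then commit, and their guarantee tends to $1$ as capacities and arrival counts grow. It needs two assumptions that Alaei et al. do not make: Bernoulli demands and identically distributed arrivals.

The second assumption is the substantial one. Under it, a short prefix of the input reveals every type. Now consider a cloud provider that knows which job classes will launch this year and what they will pay, but not what they will consume. It learns about a class soon after the launch. By then it may have sold the capacity that the class deserved, or turned away business to save capacity that the class does not deserve.

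Planning for the largest possible demands guarantees the ratio $\underline d$. Online knapsack algorithms give ratios that vanish as the rewards spread out. We show that the right answer, whatever the rewards, is essentially
$$\frac{1-\underline d}{\ln(1/\underline d)}.$$
It is exact for one bin, and nearly exact for many bins when $\underline d$ is small.

**Contributions.** We allow arbitrary demand distributions on $[0,1]$ whose means are known within a factor $\theta$. The assumption of Li et al. corresponds to $\theta=1/\underline d$. Let $\Gamma(\theta)$ be the optimal ratio against the expected-instance LP for large capacities and frequent types, as defined in Section 2. Let $\Gamma_1(\theta)$ be the same quantity for one bin. We prove three results.

1. For every $\theta>1$, $\Gamma_1(\theta)=L(\theta)$. The matching algorithm is defined by an LP of exponential size.
2. For any number of bins, $1/\alpha(\theta)\le\Gamma(\theta)\le L(\theta)$, where $\alpha(\theta)=1/L(\theta)+O(1/(\theta\ln^2\theta))$ as $\theta\to\infty$. This algorithm is explicit and efficient. For example, $0.381\le\Gamma(10)\le0.391$ and $0.21494\le\Gamma(100)\le0.21498$. Planning for the largest demands gives $0.1$ and $0.01$.
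3. As $\varepsilon=1-1/\theta\to0$, $\Gamma(\theta)=1-\varepsilon+O(\varepsilon^{3/2})$, whereas $\Gamma_1(\theta)=1-\varepsilon/2+O(\varepsilon^2)$.

The main algorithmic idea is to run a posted-price algorithm twice. The first run goes backward in time, assumes the largest demands, and reserves capacity. The second goes forward, uses the learned demands, and may buy out those reservations.

**Related work.** The closest papers are Li et al. [n.d.] and Alaei et al. [2013]. We use their LP and their practice of routing items at random according to a fractional solution.

Cheung et al. [2022] and Zhang et al. [2024] combine learning with non-stationary arrivals in models where the revenue per unit of capacity is known. In our model that quantity is the unknown. Zhang and Cheung [2024] obtain a logarithmic ratio for piecewise-stationary bandits with knapsacks, which depends on the range of rewards and consumptions. Faw et al. [2026] and Feng et al. [2026] use samples supplied in advance, which we do not have.

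If all reward-to-size ratios lie within a factor $\Delta$ of each other, the optimal ratio for online knapsack with small items is $1/(1+\ln\Delta)$ [Zhou et al., 2008]. Sun et al. [2020] treat several knapsacks. Our $\Delta$ is unbounded. For one knapsack, Im et al. [2021] use frequency predictions. Daneshvaramoli et al. [2025] obtain the tight ratio $1/(2+\ln\Delta)$ when only the critical reward-to-size ratio is known within a factor $\Delta$. Our one-bin problem with unlimited supply is one-way trading [El-Yaniv et al., 2001] with time-varying price bounds, a setting considered by Damaschke et al. [2009].

We borrow exponential prices and dual fitting [Buchbinder et al., 2007], as well as the standard device of a randomly shifted geometric grid. The use of martingale maxima follows the prophet inequalities of Hill and Kertz [1983] for dependent variables.

## 2 Preliminaries

There is a set $U$ of $n$ bins with capacities $c_u$, and $k=\min_u c_u$. There is a set $V$ of $m$ types. In period $t\in[T]$, an item of type $v$ arrives with probability $p_{tv}$, independently across periods. Write $N_v=\sum_t p_{tv}$.

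Packing a type-$v$ item in bin $u$ earns $r_{uv}\ge0$. Its demand is drawn independently from a distribution $D_v$ on $[0,1]$ with mean $d_v$. As in Li et al., the demand is revealed after the decision, even if the item is rejected. An item that does not fit earns nothing.

The algorithm knows the capacities, rewards and arrival probabilities. About $D_v$ it knows only that
$$h_v/\theta\le d_v\le h_v$$
for given $h_v\in(0,1]$ and $\theta>1$. Throughout,
$$L=L(\theta)=\frac{1-1/\theta}{\ln\theta},\qquad A=\frac1L=\frac{\theta\ln\theta}{\theta-1}.$$

**Linear Program Benchmark.** Let
$$\mathrm{LP}=\max\Big\{\sum_{u,v}r_{uv}x_{uv}:\ \sum_u x_{uv}\le N_v\ \ \forall v,\quad \sum_v d_vx_{uv}\le c_u\ \ \forall u,\quad x\ge0\Big\}.\tag{1}$$
A policy is *safe* if it only uses bins with at least one unit of capacity left. All our algorithms are safe. LP bounds the expected reward of every safe policy, even one that knows the $D_v$ and the sequence of types. Indeed, given its type, an item's demand is independent of the decision to pack it, so the expected assignment counts satisfy (1).

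Lemma 2.1 of Li et al. asserts that LP also bounds an offline solution that sees the realized demands. This is not so. With one bin, unit rewards and Bernoulli$(1/2)$ demands, that solution earns at least $T/2$ in expectation, while $\mathrm{LP}\le2k$. We therefore compare with LP itself.

**Competitive Ratio.** Call $\gamma$ *achievable* if there are an algorithm and a constant $C$ such that the expected reward is at least $\gamma\,\mathrm{LP}$ on every instance with
$$k\ge C\qquad\text{and}\qquad N_vd_v\ge C\ln(2m)\quad\text{for all }v.$$
Let $\Gamma(\theta)$ be the supremum of the achievable ratios. Define $\Gamma_1(\theta)$ in the same way for instances with one bin.

## 3 Interval GAP

We first solve a deterministic problem that serves as the subroutine of our algorithm. Full proofs for Sections 3–5 are in the appendix.

**Definition 3.1 (Interval GAP).** There are $n$ bins of capacity $1$ and divisible items $j=1,\dots,J$. Rewards $r_{uj}\ge0$ and size bounds $h_{uj}>0$ are known in advance. At step $j$, arbitrary sizes $s_{uj}\in[h_{uj}/\theta,h_{uj}]$ are revealed, and the algorithm irrevocably chooses $x_{uj}\ge0$. It maximizes $\sum_{u,j}r_{uj}x_{uj}$ subject to $\sum_u x_{uj}\le1$ and $\sum_j s_{uj}x_{uj}\le1$.

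Write $\mathrm{OPT}(s)$ for the offline optimum. An algorithm is $\gamma$-competitive if it earns at least $\gamma\,\mathrm{OPT}(s)$ for every $s$. By weak duality, every $\lambda\ge0$ satisfies
$$\mathrm{OPT}(s)\le\sum_u\lambda_u+\sum_j\max_u\,(r_{uj}-\lambda_us_{uj})^+.\tag{2}$$
Let $R=\mathrm{OPT}(h)$, which we may assume is positive. Dividing a feasible solution for $s$ by $\theta$ makes it feasible for $h$, so $R\le\mathrm{OPT}(s)\le\theta R$. The *static plan*, which follows an optimal solution for $h$, is therefore $1/\theta$-competitive.

Let $\alpha=\alpha(\theta)>2$ solve
$$(\theta-1)\alpha=\theta\ln(\theta+q-1)-\ln q,\qquad q=\frac{\alpha-1}{\alpha-2}.\tag{3}$$
Equivalently, $\alpha=A+\int_1^q\frac{x-1}{x(\theta+x-1)}\,dx$. The right side decreases in $\alpha$ and diverges as $\alpha\downarrow2$, so the root exists and is unique. The integral is at most $(q-1)^2/(2\theta)$. Hence, when $A>2$,
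$$A<\alpha\le A+\frac1{2\theta(A-2)^2}.\tag{4}$$
Put
$$\sigma_0=\frac{\ln q}{\alpha},\qquad\kappa=\alpha\Big(1-\frac1\theta\Big),\qquad K=1+\frac{\theta-1}{q}.$$
Equation (3) says that $e^{\kappa(1-\sigma_0)}=K$.

Our procedure, *reserve-and-sell*, views each bin as the interval $[0,1]$. A $1-1/\alpha$ fraction of each item may hold reservations. The remaining $1/\alpha$ fraction may buy space on arrival.

**Backward pass.** Given initial prices $z_u>0$, set $P_u^{J+1}=z_u$. For $j=J,\dots,1$, set
$$P_u^j=\max\Big\{P_u^{j+1},\frac{r_{uj}-\varphi_j}{h_{uj}}\Big\},$$
where $\varphi_j\ge0$ is the least number for which
$$\sum_u\frac{\ln(P_u^j/P_u^{j+1})}{\kappa h_{uj}}\le1-\frac1\alpha .$$
Let $\ell_u^j=\sigma_0+\kappa^{-1}\ln(P_u^j/z_u)$. Item $j$ reserves the interval $I_{uj}=(\ell_u^{j+1},\ell_u^j]$ of bin $u$. By construction,
$$r_{uj}-P_u^jh_{uj}\le\varphi_j,\quad\text{with equality if }I_{uj}\ne\emptyset,\tag{5}$$
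$$\sum_u|I_{uj}|/h_{uj}\le1-1/\alpha,\quad\text{with equality if }\varphi_j>0.\tag{6}$$
We choose $z$ by the next lemma. In particular $\ell_u^1\le1$, so the reservations fit.

**Lemma 3.2.** *For $\delta\in(0,1)$, at most $1+2\alpha n^2K/((K-1)\delta)$ backward passes suffice to find $z>0$ such that, for all $u$,*
$$0\le Kz_u-P_u^1\le\delta\kappa R/(\alpha n).$$

**Selling prices.** Let $f_u(\sigma)=r_{uj}/h_{uj}$ for $\sigma\in I_{uj}$. Let $b_u(\sigma)=z_ue^{\kappa(\sigma-\sigma_0)}$ for $\sigma\in(\sigma_0,\ell_u^1]$. Both functions are zero elsewhere. Put $\xi_u=f_u-b_u$ and $\Xi_u=\int_0^1\xi_u$. On $I_{uj}$ we have $b_u\le P_u^j$, so (5) gives
$$\xi_u\ge\varphi_j/h_{uj}\ge0\quad\text{on }I_{uj}.\tag{7}$$
Define a continuous nondecreasing price curve on $[0,1]$ by
$$\pi_u(0)=\frac{\theta z_u+\alpha\Xi_u}{q},\qquad\pi_u'=\alpha(\pi_u-f_u)^+\quad\text{a.e.}\tag{8}$$
Since $f_u$ is piecewise constant, $\pi_u$ has a closed form on each piece. The points of $O_u=\{\sigma:\pi_u(\sigma)>f_u(\sigma)\}$ are for sale, from left to right.

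**Forward pass.** Each bin has a pointer $y_u$, initially $0$. When item $j$ arrives, define for $\beta\ge0$
$$y_u(\beta)=\max\big(\{y_u\}\cup\{y\in[y_u,\ell_u^j]:s_{uj}\pi_u(y)\le r_{uj}-\beta\}\big),$$
$$X_u(\beta)=|O_u\cap(y_u,y_u(\beta)]|\,/\,s_{uj}.$$
Each $X_u$ is nonincreasing and eventually zero. It is continuous, because every level set of $\pi_u$ meets $O_u$ in a null set. Let $\beta_j\ge0$ be the least number with $\sum_uX_u(\beta_j)\le1/\alpha$. Then do the following in each bin $u$.

1. Sell $O_u\cap(y_u,y_u(\beta_j)]$ to item $j$, cancelling any reservations there. Pack the fraction $X_u(\beta_j)$ and move the pointer to $y_u(\beta_j)$.
2. If a length $w$ of $I_{uj}$ is still unsold, pack a further fraction $w/h_{uj}$ in it.

The packing is feasible. Each item is used at most once by (6). Step 2 fits because $s_{uj}\le h_{uj}$. Later items use only $[0,\ell_u^{j+1}]$, which is disjoint from $I_{uj}$.

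**Analysis.** Let $\lambda_u$ be the value of $\pi_u$ at the final pointer. Bin $u$ has nothing left to sell to item $j$ once its pointer reaches $\ell_u^j$. The first lemma shows that the price is then high enough to cover even the smallest size of $j$.

**Lemma 3.3.** *For all $u$ and $j$, $\pi_u(\ell_u^j)\ge\theta P_u^j$. Consequently, $r_{uj}-\lambda_us_{uj}\le\max\{\beta_j,\varphi_j\}$.*

**Lemma 3.4.** *The total reward is at least $\frac1\alpha\big(\sum_u\lambda_u+\sum_j(\beta_j+\varphi_j)-\delta R\big)$.*

The unreserved segment $[0,\sigma_0]$ is what makes both lemmas hold. The profit earned there pays in advance for the reservations cancelled later. The two lemmas, (2) and $R\le\mathrm{OPT}(s)$ give the following theorem.

**Theorem 3.5.** *For every $\theta>1$ and $\delta\in(0,1)$, reserve-and-sell is $(1-\delta)/\alpha(\theta)$-competitive for interval GAP.*

For fixed $\theta$, the procedure solves one LP to find $R$ and makes $O(n^2/\delta)$ passes. Each pass solves one monotone scalar equation per item. With one bin, a minimax argument removes the gap between $\alpha$ and $A$, although it does not give an efficient algorithm.

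**Theorem 3.6.** *For every $\theta>1$ and $\delta\in(0,1)$, interval GAP with one bin has a deterministic $(1-\delta)L(\theta)$-competitive algorithm.*

## 4 Main algorithm

A single sampling phase would miss types that first appear late. We therefore sample throughout the horizon and pass upper confidence bounds to the subroutine as sizes. Let $M_{tv}=\sum_{t'<t}p_{t'v}$ and $\Lambda=\ln(2m/\eta)$.

> **Algorithm 1.**
> *Parameters:* $\eta\in(0,1/8]$ and a deterministic $\gamma$-competitive subroutine for interval GAP.
>
> Create one subroutine item for each pair $(t,v)$ with $p_{tv}>0$, ordered by $t$. In bin $u$ it has reward $p_{tv}r_{uv}$ and size bound $p_{tv}h_v/c_u$. In each period $t$:
>
> 1. Let $S_{tv}$ be the total type-$v$ demand recorded so far. Let $\hat d_{tv}$ be $\dfrac{S_{tv}+\Lambda/\eta}{(1-\eta)\eta M_{tv}}$ clipped to $[h_v/\theta,h_v]$, or $h_v$ if $M_{tv}=0$.
> 2. For each $v$ with $p_{tv}>0$, give the subroutine the sizes $p_{tv}\hat d_{tv}/c_u$ and receive fractions $x_{utv}$.
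> 3. With probability $\eta$, make $t$ a *sampling period*: reject the item and record its demand.
> 4. Otherwise, if the item has type $v$, offer it to one random bin, choosing $u$ with probability $(1-\eta)x_{utv}$ and no bin with the remaining probability. Pack it if the chosen bin has at least one unit left.

**Analysis.** Assume that
$$k\ge\frac{8\ln(1/\eta)}{\eta^2},\qquad N_vd_v\ge\frac{6\ln(1/\eta)\ln(2m/\eta)}{\eta^3}\quad\text{for all }v.\tag{9}$$
Let $G$ be the event that, for all $t$ and $v$,
$$(1-\eta)\eta M_{tv}d_v-\Lambda/\eta\ \le\ S_{tv}\ \le\ (1+\eta)\eta M_{tv}d_v+\Lambda/\eta.\tag{10}$$
Let $\hat s$ be the sequence of sizes given to the subroutine, and let $W$ be the subroutine's reward.

**Lemma 4.1.** $\Pr[G]\ge1-\eta$.

**Lemma 4.2.** *On $G$, $\mathrm{OPT}(\hat s)\ge(1-\eta)^3\,\mathrm{LP}$.*

**Lemma 4.3.** *The expected reward of Algorithm 1 is at least $(1-\eta)^3\,\mathbb E[W\mathbf 1_G]$.*

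Since $W\ge\gamma\,\mathrm{OPT}(\hat s)$ on every sample path, the three lemmas give our guarantee.

**Theorem 4.4.** *Under (9), for known independent arrivals and arbitrary demand distributions on $[0,1]$ with $d_v\in[h_v/\theta,h_v]$, Algorithm 1 earns at least $(1-7\eta)\gamma\,\mathrm{LP}$ in expectation. One may take $\gamma=1/\theta$ or $\gamma=(1-\delta)/\alpha(\theta)$. With one bin, one may take $\gamma=(1-\delta)L(\theta)$.*

Condition (9) does not involve the horizon, the number of bins or the rewards.

## 5 Hardness and optimality

Both hardness results use deterministic arrivals and demands. They apply to all randomized algorithms, safe or not, even if each demand is shown before the decision.

**Theorem 5.1.** *For every $\theta>1$, $\Gamma(\theta)\le\Gamma_1(\theta)\le L(\theta)$.*

In the hard instances, rewards fall on a known schedule while the reward per unit of demand follows a martingale. Waiting gains an online algorithm nothing, but the benchmark collects the maximum of the martingale.

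**Theorem 5.2.** *As $\varepsilon=1-1/\theta\to0$, $\Gamma(\theta)\le1-\varepsilon+O(\varepsilon^{3/2})$.*

On both families, a safe policy that knows the demands earns $(1-o(1))\mathrm{LP}$ as $k\to\infty$. The losses therefore come from missing information, and not from slack in the LP. Combining these theorems with Theorem 4.4 and (4) gives our main result.

**Theorem 5.3.** *For every $\theta>1$,*
$$\Gamma_1(\theta)=L(\theta)\qquad\text{and}\qquad\max\Big\{\frac1\theta,\frac1{\alpha(\theta)}\Big\}\le\Gamma(\theta)\le L(\theta).$$
*Moreover, $\Gamma(\theta)=\big(1-O(1/(\theta\ln^3\theta))\big)L(\theta)$ as $\theta\to\infty$, and $\Gamma(\theta)=1/\theta+O((\theta-1)^{3/2})$ as $\theta\downarrow1$.*

## 6 Conclusions

When arrivals are not identically distributed, unknown demands cause a loss that large capacities and frequent types cannot remove. The optimal ratio is the logarithmic mean of $1/\theta$ and $1$ for one bin. It is very nearly the same for many bins when $\theta$ is large. We have not determined $\Gamma(\theta)$ exactly, and for moderate $\theta$ our bounds are apart: they give only $0.5\le\Gamma(2)\le0.722$. An efficient algorithm attaining $L(\theta)$ for one bin also remains open.

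## References

S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. *APPROX*, 2013.

N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang. Inventory balancing with online learning. *Management Science*, 2022.

P. Damaschke, P. H. Ha, and P. Tsigas. Online search with time-varying price bounds. *Algorithmica*, 2009.

M. Daneshvaramoli, H. Karisani, A. Lechowicz, B. Sun, C. Musco, and M. Hajiesmaili. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. *ICML*, 2025.

R. El-Yaniv, A. Fiat, R. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

Y. Feng, J. Jiang, and Y. Wang. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.

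T. Hill and R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the AMS*, 1983.

S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. Online knapsack with frequency predictions. *NeurIPS*, 2021.

Y. Li, Z. Li, L. Liu, H. Wang, and Z. Yan. Online stochastic generalized assignment problem with demand learning. Preprint, n.d.

B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *POMACS*, 2020.

X. Zhang and W. C. Cheung. Piecewise-stationary bandits with knapsacks. *NeurIPS*, 2024.

X. Zhang, H. Qin, and M. Chou. Online resource allocation with non-stationary customers. arXiv:2401.16945, 2024.

Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

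## Appendix A: Proofs for reserve-and-sell

**Proof of Lemma 3.2.** Raising the vector $P^{j+1}$ weakly lowers the amount reserved by item $j$ at each candidate value of $\varphi_j$. It thus weakly lowers $\varphi_j$ and weakly raises $P^j$. Hence the map $z\mapsto P^1(z)$ is coordinatewise nondecreasing.

Start with $z_u=2\kappa R/(K-1)$ for all $u$. Suppose $P_u^1>Kz_u$ for some $u$. Then the reservations in bin $u$ cover $(\sigma_0,1]$. By (5) and (6), their restriction to that interval is a feasible solution for the sizes $h$, with reward at least
$$\int_{\sigma_0}^1z_ue^{\kappa(\sigma-\sigma_0)}\,d\sigma=2R.$$
This is impossible, so initially $P^1(z)\le Kz$.

While the required upper bound fails for some $u$, replace $z$ by $z'=P^1(z)/K$. Then $0<z'\le z$, and monotonicity gives $P^1(z')\le P^1(z)=Kz'$. So the lower bound is preserved. Each replacement reduces $\sum_uz_u$ by at least $\delta\kappa R/(\alpha nK)$. The initial sum is $2n\kappa R/(K-1)$, which gives the bound on the number of passes. ∎

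**Proof of Lemma 3.3.** Drop the index $u$. On $[0,\ell^1]$ define
$$g(\sigma)=\begin{cases}\theta ze^{\alpha(\sigma-\sigma_0)},&\sigma\le\sigma_0,\\ \theta ze^{\kappa(\sigma-\sigma_0)},&\sigma>\sigma_0.\end{cases}$$
Then $g'=\alpha(g-b)$ almost everywhere, $g(0)=\theta z/q$, and $g(\ell^j)=\theta P^j$.

Let $D=\pi-g$. By (8), $D(0)=\alpha\Xi/q$ and $D'\ge\alpha(D-\xi)$. The function $\xi$ is nonnegative and vanishes on $[0,\sigma_0]$, and $e^{-\alpha\sigma_0}=1/q$. Therefore
$$e^{-\alpha\sigma}D(\sigma)\ge\frac{\alpha\Xi}q-\alpha\int_0^\sigma e^{-\alpha x}\xi(x)\,dx\ge0.$$
This proves the first statement.

For the second, consider the pointer $y$ just after step $j$. If $y<\ell^j$, its maximality gives $s_j\pi(y)\ge r_j-\beta_j$, and $\lambda\ge\pi(y)$. If $y\ge\ell^j$, then $\lambda\ge\theta P^j$, so $r_j-\lambda s_j\le r_j-P^jh_j\le\varphi_j$ by (5). ∎

**Proof of Lemma 3.4.** A point $\sigma$ sold to item $j$ earns $r_{uj}/s_{uj}\ge\pi_u(\sigma)+\beta_j/s_{uj}$ per unit length. If $\beta_j>0$, the fractions packed in step 1 sum to exactly $1/\alpha$. A point that is never sold earns $f_u(\sigma)$ per unit length. With $y_u$ the final pointer, the total reward is thus at least
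$$\sum_u\Big(\int_0^1f_u+\int_0^{y_u}(\pi_u-f_u)^+\Big)+\frac1\alpha\sum_j\beta_j .$$
The definitions and (8) give
$$\int_0^1f_u=\frac{P_u^1-z_u}\kappa+\Xi_u,\qquad\int_0^{y_u}(\pi_u-f_u)^+=\frac{\lambda_u-\pi_u(0)}\alpha,\qquad\frac{\pi_u(0)}\alpha=\frac{(K-1)z_u}\kappa+\frac{\Xi_u}q.$$
Since $1-1/q=1/(\alpha-1)$, the term for bin $u$ equals
$$\frac{\lambda_u}\alpha+\frac{\Xi_u}{\alpha-1}-\frac{Kz_u-P_u^1}\kappa .$$
By (6) and (7), $\sum_u\Xi_u\ge(1-1/\alpha)\sum_j\varphi_j$. Summing over $u$ and applying Lemma 3.2 completes the proof. ∎

## Appendix B: Proof of Theorem 3.6

The next lemma converts a martingale price for the online problem into a single price for the offline problem.

**Lemma B.1.** *Let $(Z_t,\mathcal F_t)$ be a continuous nonnegative martingale with $Z_0=1$ and $Z_t\to0$ almost surely. There is a random variable $\lambda\in[1,\theta]$ with $\mathbb E\lambda=A$ such that*
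$$\mathbb E(1-\lambda/\rho)^+\le A\,\mathbb E(1-Z_j/\rho)^+\tag{11}$$
*for every time $j$, every constant $a>0$, and every $\mathcal F_j$-measurable $\rho\in[a,\theta a]$.*

**Proof.** For $g\in(1,\theta)$, let $\tau_g$ be the exit time of $Z$ from $(g/\theta,g)$, and let $\mu_g=Z_{\tau_g}$. Optional stopping gives $\mathbb E\mu_g=1$. If $Z$ exits at the top for $g$, it also does so for every smaller $g$. Let $\lambda$ be the supremum of such $g$, or $1$ if there is none.

Fix a path and draw $\ln g$ uniformly from $(0,\ln\theta)$. Then $\mu_g$ is log-uniform on $(\lambda/\theta,\lambda)$, so its mean is $L\lambda$. Hence $\mathbb E\lambda=A$.

Put $\nu=A/\theta=\ln\theta/(\theta-1)$. The bounds $2(\theta-1)/(\theta+1)\le\ln\theta\le\theta-1$ give
$$1/\theta\le2/(\theta+1)\le\nu\le1,\qquad1-\nu\le A-1.\tag{12}$$
We also use
$$(1-z/\rho)^++wz\ge\min\{1,w\rho\}\qquad(z,w\ge0),\tag{13}$$
which holds because the left side is minimized at $z=0$ or $z=\rho$. Let $y=1-1/a$. There are three cases.

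*Case 1: $y\le(\theta-1)(A-1)$.* We first show that, for each $g$,
$$\mathbb E(1-Z_j/\rho)^+\ge(1-1/\theta)\Pr[\rho\ge\theta\mu_g].\tag{14}$$
On $\{\tau_g>j\}$, condition on $\mathcal F_j$. By optional stopping, the conditional right side is $0$ if $\rho<g$, is $1-Z_j/g$ if $g\le\rho<\theta g$, and is $1-1/\theta$ if $\rho\ge\theta g$. As $Z_j<g$, each of these is at most $(1-Z_j/\rho)^+$.

On $\{\tau_g\le j\}$, condition on $\mathcal F_{\tau_g}$, so that $Z_j$ has mean $\mu_g$. If $a<\mu_g$, the conditional right side is zero. Otherwise $\rho\ge\mu_g$. Then (13) with $w=1/(\theta\mu_g)$ bounds the conditional left side below by the conditional mean of
$$\min\{1,\rho/(\theta\mu_g)\}-1/\theta\ \ge\ (1-1/\theta)\mathbf 1[\rho\ge\theta\mu_g].$$
This proves (14).

Average (14) over log-uniform $g$. Since $\theta\mu_g$ is log-uniform on $(\lambda,\theta\lambda)$,
$$\mathbb E(1-Z_j/\rho)^+\ge L\,\mathbb E\min\{\ln\theta,(\ln(\rho/\lambda))^+\}.$$
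The case condition is equivalent to $1-1/(\theta a)\le\ln\theta$, so $1-\lambda/\rho\le\ln\theta$. Also $1-\lambda/\rho\le\ln(\rho/\lambda)$. This gives (11).

*Case 2: $y\ge1-\nu$.* Here $a\ge1/\nu\ge2-\nu\ge1$. Put $s=a/\rho\in[1/\theta,1]$. We claim that
$$(a-\lambda s)^++\lambda/\theta\le a\min\{A,1/s\}-1+\nu.\tag{15}$$
If $a\le\lambda s$, the left side is at most $1\le a-1+\nu$, which suffices. Otherwise the left side is at most $a-s+1/\theta\le a$, and there are two possibilities.

- If $1/s\ge A$, the right side is at least $a+A-2+\nu\ge a$ by (12).
- If $1/s<A$, the right side is $(a-s)/s+\nu\ge a-s+1/\theta$.

So (15) holds. Take expectations, use $\mathbb E\lambda/\theta=\nu$, and divide by $a$:
$$\mathbb E(1-\lambda/\rho)^+\le\mathbb E\min\{A,\rho/a\}-1/a.$$
Now (13) with $w=1/(Aa)$, together with $\mathbb EZ_j=1$, gives (11).

*Case 3: $(\theta-1)(A-1)<y<1-\nu$.* By (12), $\theta<2$ and $1<a<1/\nu\le(\theta+1)/2$. In particular, $a\le\theta$ and $a-1\le(\theta-1)/2\le\ln\theta$.

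By (13) with $w=1/(\theta a)$, the right side of (11) is at least $\mathbb E[\nu(\rho-1)/a]$. It therefore suffices to prove $\mathbb EF(\lambda)\le0$ for the convex function
$$F(x)=\max_{\varrho\in[a,\theta a]}\big\{(1-x/\varrho)^+-\nu(\varrho-1)/a\big\}.$$
Since $\nu/a>\nu^2$,
$$F(1)\le\max_{\varrho\ge1}\{1-1/\varrho-\nu^2(\varrho-1)\}=(1-\nu)^2\le(A-1)^2.$$

Next take $x=\theta$. For $\varrho\le\theta$, the expression in braces is at most $-\nu(a-1)/a=-\nu y$. For $\varrho\in[\theta,\theta a]$, it is at most the affine function $(\varrho-\theta)/\theta-\nu(\varrho-1)/a$. That function is at most $-\nu y$ at $\varrho=\theta$, and equals $a-1-\ln\theta-\nu y\le-\nu y$ at $\varrho=\theta a$. Hence
$$F(\theta)\le-\nu y\le-(A-1)\ln\theta.$$

Convexity and $\mathbb E\lambda=A$ now give
$$(\theta-1)\,\mathbb EF(\lambda)\le(\theta-A)F(1)+(A-1)F(\theta)\le(A-1)^2(\theta-A-\ln\theta).$$
Finally, $\theta-A=\theta(1-\nu)\le\theta(\theta-1)/(\theta+1)\le\ln\theta$, because $\theta<2$. ∎

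**Proof of Theorem 3.6.** Discard items of zero reward. Round each size up to the grid $\{h_j\theta^{-i/H}:0\le i\le H\}$. This preserves feasibility and reduces OPT by a factor of at most $\theta^{1/H}$. For large $H$, it thus suffices to achieve the ratio $L$ on the finitely many rounded sequences.

An online algorithm is a choice of numbers $x_j(s_1,\dots,s_j)\in[0,1]$ satisfying one capacity constraint per sequence. These choices form a polytope on which the reward is linear. By the minimax theorem, it suffices to show that, for each distribution on sequences, the best online algorithm has expected reward $\mathrm{ON}\ge L\,\mathbb E\,\mathrm{OPT}(s)$. Sequences of probability zero can be ignored, by setting $x_j=0$ on prefixes of probability zero.

Dualize the capacity constraints. LP duality gives a random variable $Y=Y(s)\ge0$ such that
$$\mathrm{ON}=Z_0+\sum_j\mathbb E(r_j-Z_js_j)^+,\qquad Z_j=\mathbb E[Y\mid s_1,\dots,s_j].$$
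If $Z_0=0$, then $\mathrm{ON}=\sum_jr_j$ and we are done. Otherwise, scale the rewards so that $Z_0=1$.

Generate $s_j$ from its conditional law using the increment of a Brownian motion $B$ over $[j-1,j]$. In the Brownian filtration, $Z_t=\mathbb E[Y\mid\mathcal F_t]$ is a continuous martingale on $[0,J]$ that agrees with $Z_j$ at integer times. For $t>J$, set $Z_t=Z_J\exp(B_t-B_J-(t-J)/2)$, which tends to zero.

Apply Lemma B.1 to each $\rho_j=r_j/s_j$, with $a=r_j/h_j$. By (2),
$$\mathbb E\,\mathrm{OPT}(s)\le\mathbb E\lambda+\sum_jr_j\,\mathbb E(1-\lambda/\rho_j)^+\le A\cdot\mathrm{ON}.\qquad∎$$

## Appendix C: Proofs for Section 4

**Proof of Lemma 4.1.** For fixed $v$, the process $S_{tv}$ has independent increments in $[0,1]$ and mean $\eta M_{tv}d_v$. Any random variable $X\in[0,1]$ satisfies
$$\mathbb Ee^{\eta X}\le e^{\eta(1+\eta)\mathbb EX},\qquad\mathbb Ee^{-\eta X}\le e^{-\eta(1-\eta)\mathbb EX}.$$
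Apply the maximal inequality to the two resulting nonnegative supermartingales. Each side of (10) fails at some time with probability at most $e^{-\Lambda}$. A union bound gives total failure probability at most $2me^{-\Lambda}=\eta$. ∎

**Proof of Lemma 4.2.** Put $B_v=2\Lambda/(\eta^2d_v)\ge1$. Whenever (10) holds at $(t,v)$,
$$1\ \ge\ \frac{d_v}{\hat d_{tv}}\ \ge\ (1-\eta)^2\frac{M_{tv}}{M_{tv}+B_v}.\tag{16}$$
Let $x^*$ solve (1), and assign the fraction $(x^*_{uv}/N_v)(d_v/\hat d_{tv})$ of item $(t,v)$ to bin $u$. This is feasible for $\hat s$. By (16), it remains to show that
$$\sum_tp_{tv}\frac{B_v}{M_{tv}+B_v}\le\eta N_v .$$

The left side is a left Riemann sum, with steps at most $1$, of a decreasing function with values in $[0,1]$. It is therefore at most
$$1+B_v\ln(1+N_v/B_v)\le N_v\,\frac{1+\ln(1+x)}x,\qquad x=N_v/B_v.$$
The last fraction decreases in $x$, and (9) gives $x\ge x_0=3\ln(1/\eta)/\eta$. For $\eta\le1/8$ we have $1+x_0\le\eta^{-2}$. So the fraction is at most $(1+2\ln(1/\eta))/x_0\le\eta$. ∎

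**Proof of Lemma 4.3.** Condition on the set of sampling periods and on the items that arrive in them. This fixes every $x_{utv}$ and leaves the other periods independent. Let $G_t\supseteq G$ be the event that (10) holds at all times up to $t$.

On $G_t$, the total demand offered to bin $u$ before period $t$ is a sum of independent variables in $[0,1]$. By (16) and the feasibility of the subroutine, its mean is at most $(1-\eta)c_u$. By (9), $c_u-1\ge(1-\eta/2)c_u$. The Chernoff bound shows that the sum exceeds $c_u-1$ with probability at most $e^{-\eta^2c_u/8}\le\eta$.

Let $W_t=\sum_{u,v}p_{tv}r_{uv}x_{utv}$. On $G_t$, a non-sampling period $t$ thus earns at least $(1-\eta)^2W_t$ in conditional expectation. Both $G_t$ and $W_t$ depend only on earlier periods, so they are independent of the sampling coin of period $t$. The total expected reward is at least
$$(1-\eta)^3\sum_t\mathbb E[W_t\mathbf 1_{G_t}]\ge(1-\eta)^3\,\mathbb E[W\mathbf 1_G].\qquad∎$$

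## Appendix D: Proofs for Section 5

In both constructions, $h_v=1$ for all $v$.

**Proof of Theorem 5.1.** Take one bin of capacity $k$, an integer $H\ge2$, and $\omega=\theta^{1/H}$. There are phases $i=1,\dots,H-1$. Phase $i$ contains $H$ types, each of reward $a_i=\omega^{-i}$. Types arrive one after another, each as a block of at least $\theta k$ items. Call a type's reward divided by its demand its *density*. In phase $i$, every density in $[a_i,\theta a_i]$ is allowed.

We draw the densities using a martingale $Z$ that starts at $1=\omega a_1$. In phase $i$, each type receives the current value of $Z$ as its density. Between consecutive types of the phase, if $a_i<Z<\theta a_i$, then $Z$ moves to $\omega Z$ or to $a_i$, with probabilities that preserve its mean. Otherwise it stays put.

A phase that starts at $\omega a_i$ ends at $a_i$ or at $\theta a_i$. In the first case, the next phase starts at $a_i=\omega a_{i+1}$. In the second, $Z$ is frozen and all later types are instead given demand $1$. Thus the density $\rho_v$ of type $v$ never exceeds the value $Z_v$ of the martingale when $v$ arrives.

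Let $w_v$ be the capacity that an algorithm spends on type $v$. It does not depend on later moves of $Z$, so
$$\mathbb E\sum_v\rho_vw_v\le\mathbb E\sum_vZ_vw_v=\mathbb E\Big[Z_{\rm final}\sum_vw_v\Big]\le k.$$
On the other hand, $\mathrm{LP}=k\max_v\rho_v$.

Fix $g=\omega^j$ with $1\le j\le H-1$. Stop $Z$ when it first equals $g$, or at the end of phase $H-j$, whichever comes first. The process rises one lattice step at a time, and up to that phase it can freeze only at values at least $g$. So the stopped value is $g$ or $a_{H-j}=g/\theta$. Optional stopping gives
$$\Pr[\max_v\rho_v\ge g]\ge\frac{\theta-g}{g(\theta-1)}.$$
Therefore, as $H\to\infty$,
$$\mathbb E\max_v\rho_v\ge1+\sum_{j=1}^{H-1}(\omega^j-\omega^{j-1})\frac{\theta-\omega^j}{\omega^j(\theta-1)}\ \longrightarrow\ 1+\int_1^\theta\frac{\theta-g}{g(\theta-1)}\,dg=A.$$
For fixed $H$, the capacity and the block lengths can be arbitrarily large. Hence no ratio above $1/A$ is achievable. ∎

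**Proof of Theorem 5.2.** Let $Q=\lceil\varepsilon^{-1/2}\rceil\ge2$. Take a main bin and side bins $1,\dots,Q$, all of integer capacity $k$.

First, $k$ items of type $0$ arrive, with demand $1$ and reward $\varepsilon$ in every side bin. Then $k$ items of each type $i\in[Q]$ arrive, with reward $1$ in the main bin and $\varepsilon$ in side bin $i$. All other rewards are zero. One type $i^*\in[Q]$ has demand $1/\theta=1-\varepsilon$, and the others have demand $1$.

The LP can fill the main bin with all of type $i^*$ and $\varepsilon k$ items of another type in $[Q]$. It can place type $0$ in side bin $i^*$ and the remaining items in their own side bins. Hence
$$\mathrm{LP}\ge k(1+Q\varepsilon+\varepsilon-\varepsilon^2).$$

An algorithm places type $0$ before it learns anything about $i^*$. Choose $i^*$ so that side bin $i^*$ receives at most $k/Q$ of these items in expectation. They earn at most $\varepsilon k/Q$.

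Charge $1$ per unit of main-bin capacity, $\varepsilon$ per unit of capacity in each side bin other than $i^*$, and $\varepsilon$ per item of type $i^*$. These charges cover the reward of every other assignment, and they total $k(1+Q\varepsilon)$. For every $k$, the ratio is therefore at most
$$\frac{1+Q\varepsilon+\varepsilon/Q}{1+Q\varepsilon+\varepsilon-\varepsilon^2}=1-\varepsilon+O(\varepsilon^{3/2}).\qquad∎$$
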